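# VALUE FUNCTION APPROXIMATION IN CONCAVE DYNAMIC OPTIMIZATION PROBLEMS WITHOUT THE CURSES OF DIMENSIONALITY AND TIME HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic dynamic optimization problems with concave rewards, convex constraints, and affine dynamics are studied. The entropy-regularized loss of the Boltzmann policy defined by an approximate value function is bounded by the mean-square evaluation error along the policy's own trajectories. The constant contains neither the dimension nor a concentrability coefficient, and its order is sharp. Two consequences are derived. First, if the regularized optimal value functions alone can be approximated by convex combinations of $n$ given functions, then a near-optimal policy is found with a number of simulator calls that is polynomial in the horizon and in $\log n$, with no further dependence on the state dimension. For strongly concave problems with smooth noise, no regularization is needed. Second, damped policy iteration with ordinary least-squares fits is globally near-optimal. Without concavity, exponentially many calls may be necessary.

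**AMS Classification:** 90C39, 90C15, 93E20, 41A46

**Keywords:** Approximate dynamic programming, Concave problems, Error propagation, Sample complexity, Prékopa–Leindler inequality.

## 1. INTRODUCTION

The object of this paper is the following *stochastic dynamic optimization problem*.

$$
\text{Problem }\Sigma_N:\qquad J_0^o(x_0)=\sup\ \mathbb E\sum_{t=0}^{N-1}\beta^t h_t(x_t,u_t)
$$

$$
\text{s.t.}\quad (x_t,u_t)\in D_t,\qquad x_{t+1}=F_t(x_t,u_t,\xi_t),\qquad t=0,\dots,N-1 .
$$

Here $x_t\in\mathbb R^d$ is the *state*, and the *control* $u_t\in\mathbb R^m$ is chosen on the basis of the past. The *disturbances* $\xi_t$ are independent, $\beta\in(0,1]$, and $x_0$ has law $\nu$. We put $H=\sum_{t<N}\beta^t$ and denote by $J_t^o$ the optimal value from stage $t$ on. The *loss* of a policy is the $\nu$-average of the difference between $J^o_0$ and its expected reward. For stationary data, $\beta<1$, and $N=\infty$, we speak of Problem $\Sigma_\infty$.

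The problem is *concave* if the sets $D_t$ are convex, the rewards are concave, and the maps $F_t(\cdot,\cdot,\xi)$ are affine. The choice $F_t(x,u,\xi)=u$ gives the deterministic problems studied by Gnecco and Sanguineti [10].

The strategy of [10] is to place the optimal value functions in classes that can be approximated economically, and then to use the approximating families inside Dynamic Programming (DP). Three obstacles to the second step appear there:

- the maximization in Bellman's operator forces errors to be measured in the supremum norm;
- the analysis needs infinitely many samples per iteration;
- when only the optimal value function is known to be approximable, the error bound grows like $(2\beta)^N$ (the "curse of time horizon"; see also [8]).

So the underlying question remains: *does approximability of the optimal value functions make the problem tractable?* For general Markov decision problems the answer is negative [21]. The closest positive results require linear approximating families [7] or a bound on how much the state distributions of different policies can differ [16].

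We show that concavity can replace both requirements. The basic tool, Theorem 3.3, concerns DP in which the maximum is softened by an entropy term. It shows that a function that is accurate in mean square along the trajectories of its own policy yields a globally near-optimal policy.

The main result, Theorem 4.2, assumes only that the regularized optimal value functions are close to the convex hull of a dictionary. It finds a near-optimal policy with a number of simulator calls that is polynomial in $N$ and in the logarithm of the size of the dictionary. No differentiability, strict concavity, or interiority is required.

Three limits of scope should be stated. We count simulator calls, not arithmetic operations. The hypothesis of Theorem 4.2 concerns regularized value functions, and we treat the functions $J_t^o$ themselves only under stronger assumptions (Theorem 4.5). For Problem $\Sigma_\infty$, the hypothesis concerns the value functions of a finite-horizon truncation.

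Section 2 gives examples, and Section 3 proves the mean-square bound. Section 4 contains the main result, and Section 5 treats least-squares policy iteration. Section 6 discusses the hypotheses and earlier work, and Section 7 is devoted to extensions. An elementary inequality is proved in the Appendix.

## 2. TWO EXAMPLES OF CONCAVE PROBLEMS

In the multisector growth model of [10, Section 2], let $u_t$ be the vector of capital stocks planned for the next period, and let random shocks act on them: $x_{t+1}=\operatorname{diag}(\xi_t)u_t$. The reward is $U(\mathcal T(x,u-(1-\mu)x))$, where $\mathcal T$ is the concave production frontier, $U$ is a concave nondecreasing utility, and $\mu$ is the depreciation rate. This reward need not be smooth or strictly concave, and the constraints may bind. Assumption 3.1 below allows all of this.

Concavity does not rescue the usual fitted scheme, as the following variant of an example in [20] shows. Let $D=[x_{\min},1]^2$ with $0<x_{\min}<1$, and $F(x,u,\xi)=u$. Let all rewards vanish, except $h_{N-1}\equiv\varepsilon$. Every $J_t^o$ is within $\varepsilon$ of the family $\{x\mapsto\vartheta x\}$. For $\vartheta>0$, Bellman's operator maps $\vartheta x$ to the constant $\beta\vartheta$, whose best uniform fit has slope $2\beta\vartheta/(1+x_{\min})$. Thus the error is multiplied by almost $2\beta$ at each iteration, and a different algorithm is needed.

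## 3. ERROR PROPAGATION IN THE MEAN-SQUARE NORM

We write $z=(x,u)$ and $D_t(x)=\{u:(x,u)\in D_t\}$. By $X_t$ we denote the projection of $D_t$ on $\mathbb R^d$, and $X_N=\mathbb R^d$.

**Assumption 3.1.** *For $t=0,\dots,N-1$:*

(i) *$D_t$ is compact and convex;*

(ii) *$h_t:D_t\to[0,1]$ is continuous and concave;*

(iii) *$F_t$ is measurable, and each $F_t(\cdot,\xi)$ is affine and maps $D_t$ into $X_{t+1}$;*

(iv) *for a fixed multiple $\lambda$ of the Lebesgue measure on $\mathbb R^m$ and a fixed $\rho\in(0,1]$, one has $\rho^m\le\lambda(D_t(x))\le1$ for every $x\in X_t$.*

Item (iv) holds with $\rho=r/R$ if each section contains a ball of radius $r$ and lies in one of radius $R$.

Fix a *temperature* $\tau\in(0,1]$ and constants $G\ge M\ge H$. A Borel function $f:D_t\to[-M,M]$ is *admissible* if

$$
f((1-s)z+sz')\ge f(z)-sG\qquad\text{for all } z,z'\in D_t,\ s\in[0,1]. \tag{1}
$$

Condition (1) holds for concave functions with oscillation at most $G$. It also holds for functions with Lipschitz constant at most $G/\operatorname{diam}D_t$, so the approximators need not be concave. The admissible functions form a convex set.

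For bounded Borel functions $f$ on $D_t$ and $v$ on $X_{t+1}$, let

$$
S_tf(x)=\tau\log\int_{D_t(x)}\exp\big(f(x,u)/\tau\big)\,\lambda(du),
$$

$$
P_tv(z)=\mathbb E\,v(F_t(z,\xi_t)),\qquad B_tv=h_t+\beta P_tv .
$$

The *regularized optimal value functions* are given by

$$
V_N^*=0,\qquad Q_t^*=B_tV_{t+1}^*,\qquad V_t^*=S_tQ_t^* .
$$

As $\lambda(D_t(x))\le1$, one has $Q_t^*\le H$.

Let $q=(q_0,\dots,q_{N-1})$ be a sequence of admissible functions. Its *Boltzmann policy* draws $u_t$ from the density $\exp((q_t(x_t,\cdot)-S_tq_t(x_t))/\tau)$ with respect to $\lambda$ on $D_t(x_t)$. We denote by $\pi_tf(x)$ the mean of $f(x,\cdot)$ under this density, and by $\mathbb E^q$ the expectation along the trajectories of the policy. The *entropy cost* is $\kappa_t=\pi_tq_t-S_tq_t$. The regularized values of the policy and the *evaluation errors* $a_t$ are defined by

$$
V_N^q=0,\qquad Q_t^q=B_tV_{t+1}^q,\qquad a_t=Q_t^q-q_t,\qquad V_t^q=\pi_tQ_t^q-\kappa_t=S_tq_t+\pi_ta_t. \tag{2}
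$$

By Jensen's inequality, every bounded Borel $f$ satisfies

$$
S_tf=S_tq_t+\tau\log\pi_t\exp\big((f-q_t)/\tau\big)\ \ge\ \pi_tf-\kappa_t. \tag{3}
$$

In particular, $V_t^q\le V_t^*$ by backward induction.

The price of regularization per stage is

$$
b=\tau\Big(1+m\log\frac{G}{\rho\tau}\Big).
$$

**Lemma 3.2.** *Let Assumption 3.1 hold and $q$ be admissible. Then $0\le\kappa_t\le b$, and the loss of the Boltzmann policy of $q$ is at most $\int(V_0^*-V_0^q)\,d\nu+Hb$.*

**Proof.** Let $f$ be admissible, $u\in D_t(x)$, and $s=\tau/G$. The set $(1-s)u+sD_t(x)\subseteq D_t(x)$ has measure at least $(s\rho)^m$. By (1), $f(x,\cdot)\ge f(x,u)-\tau$ on it. Hence

$$
S_tf(x)\ge\sup_u f(x,u)-b. \tag{4}
$$

With $f=q_t$, this gives $\kappa_t\le b$. With $f=0$, (3) gives $\kappa_t\ge-S_t0\ge0$. So the true expected reward of the policy is at least $V_0^q$.

By induction, $B_tJ_{t+1}^o$ is concave and upper semicontinuous with values in $[0,H]$, hence admissible. So (4) gives $J_t^o\le S_tB_tJ_{t+1}^o+b$. As $S_t$ is monotone and commutes with the addition of constants, $J_0^o\le V_0^*+Hb$. ■

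**Theorem 3.3.** *Let Assumption 3.1 hold and $q$ be admissible. Then for every $t$ and every $x\in X_t$,*

$$
0\le V_t^*(x)-V_t^q(x)\le\frac{96\,G}{\tau^2}\ \mathbb E^q\Big[\sum_{j=t}^{N-1}\beta^{j-t}a_j(z_j)^2\ \Big|\ x_t=x\Big].
$$

The optimal trajectories may lie where the policy almost never goes. To reach them, we run regularized DP twice, with the values capped slightly above $q$ at two different heights. Both capped values can be controlled along the trajectories of the policy. Concavity then lets us extrapolate from the two caps to the uncapped problem.

We use the Prékopa–Leindler inequality [9, Theorem 7.1]: if $0<s<1$ and nonnegative integrable functions on $\mathbb R^m$ satisfy $f_s((1-s)u+su')\ge f_0(u)^{1-s}f_1(u')^s$ for all $u,u'$, then $\int f_s\,d\lambda\ge(\int f_0\,d\lambda)^{1-s}(\int f_1\,d\lambda)^s$.

**Proof.** Let $A_N=W_N=0$ and

$$
\tilde A_t=\min\{B_tA_{t+1},\,q_t+\tau/4\},\qquad A_t=S_t\tilde A_t,
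$$

$$
\tilde W_t=\min\{B_tW_{t+1},\,q_t+\tau/2\},\qquad W_t=S_t\tilde W_t .
$$

These are bounded Borel functions. Put $s=\tau/(12G)$ and $y_t=a_t/\tau$, and define

$$
\mathcal E_N=0,\qquad \mathcal E_t=\pi_t\big(y_t^2+\beta P_t\mathcal E_{t+1}\big).
$$

We have to prove that $V_t^*-V_t^q\le96\,G\,\mathcal E_t$. Each of the next three claims is trivial for $t=N$ and is proved by backward induction.

*Claim 1: for all $x,x'\in X_t$,*

$$
W_t((1-s)x+sx')\ge(1-s)A_t(x)+sV_t^*(x').
$$

Let $z,z'\in D_t$ and $z_s=(1-s)z+sz'$. Since $h_t$ is concave and $F_t(\cdot,\xi)$ is affine, the claim at stage $t+1$ gives

$$
B_tW_{t+1}(z_s)\ge(1-s)B_tA_{t+1}(z)+sQ_t^*(z')\ge(1-s)\tilde A_t(z)+sQ_t^*(z').
$$

By $q_t\ge-M$, $Q_t^*\le M$, and (1), we also have

$$
(1-s)\tilde A_t(z)+sQ_t^*(z')\le q_t(z)+2sM+\frac\tau4\le q_t(z_s)+3sG+\frac\tau4=q_t(z_s)+\frac\tau2 .
$$

Therefore $\tilde W_t(z_s)\ge(1-s)\tilde A_t(z)+sQ_t^*(z')$. Consider the functions

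$$
\exp(\tilde A_t(x,\cdot)/\tau),\qquad \exp(Q_t^*(x',\cdot)/\tau),\qquad \exp(\tilde W_t((1-s)x+sx',\cdot)/\tau),
$$

extended by zero outside the respective sections of $D_t$. As $D_t$ is convex, they satisfy the hypothesis of the Prékopa–Leindler inequality, whose conclusion is the claim.

*Claim 2: $V_t^q-A_t\le\tau\mathcal E_t$.* By (2) and (3),

$$
V_t^q-A_t\le\pi_t(Q_t^q-\tilde A_t)=\pi_t\max\big\{\beta P_t(V_{t+1}^q-A_{t+1}),\ \tau(y_t-\tfrac14)\big\}.
$$

The first entry is at most $\tau\beta P_t\mathcal E_{t+1}$, and the second is at most $\tau y_t^2$. Both bounds are nonnegative, so the maximum is at most their sum.

*Claim 3: $\psi(\omega_t)\le14\,\mathcal E_t$, where $\omega_t=\max\{W_t-V_t^q,0\}/\tau$ and $\psi$ is the function in Lemma A.1.* Let $\gamma=\beta P_t\omega_{t+1}\ge0$. Then $B_tW_{t+1}-q_t\le\tau(\gamma+y_t)$. So (2) and the equality in (3) give

$$
\frac{W_t-V_t^q}{\tau}\le\log\pi_t\exp\big(\min\{\gamma+y_t,\tfrac12\}\big)-\pi_ty_t .
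$$

As $\psi$ is convex and $\psi(0)=0$, one has $\psi(\gamma)\le\beta P_t\psi(\omega_{t+1})$. By Lemma A.1,

$$
\psi(\omega_t)\le\pi_t\psi(\gamma)+14\,\pi_ty_t^2\le\pi_t\big(\beta P_t\psi(\omega_{t+1})+14y_t^2\big)\le14\,\mathcal E_t .
$$

Since $\psi(\omega)\ge2\omega$, Claim 3 implies $W_t-V_t^q\le7\tau\mathcal E_t$. Claim 1 with $x'=x$ and Claim 2 now give

$$
s(V_t^*-V_t^q)\le(W_t-V_t^q)+(1-s)(V_t^q-A_t)\le8\tau\mathcal E_t ,
$$

and $8\tau/s=96\,G$. ■

**Remark 3.4.** Theorem 3.3 also holds for Problem $\Sigma_\infty$, with $M\ge1/(1-\beta)$. Indeed, for fixed $t$ the functions $V_t^*$, $V_t^q$, and $a_t$ converge uniformly as $N\to\infty$, and they are bounded independently of $t$ and $N$. So one can pass to the limit by dominated convergence.

## 4. SOLUTION WHEN ONLY THE OPTIMAL VALUE FUNCTIONS ARE APPROXIMABLE

From now on, $c$ denotes absolute constants that may change from line to line. For $n\ge3$ and $\varepsilon,\delta\in(0,1]$, let

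$$
\mathcal N=c\,N^4\Big(\frac M\varepsilon\Big)^6(\log n)\,\log^2\Big(\frac{3NM\log n}{\varepsilon\delta}\Big).
$$

### 4.1. A search procedure

We state the procedure abstractly, as it will be used twice. For $t=0,\dots,N-1$, let $Z_t$ be a measurable space and $Y_t:Z_t\to\mathbb R$ an unknown *target*. Let $\mathcal G_t$ be a known *dictionary* of at most $n$ measurable functions from $Z_t$ to $[-M,M]$. A *node* is a pair $(t,z)$ with $z\in Z_t$.

Suppose that every sequence $q$ with $q_t\in\operatorname{conv}\mathcal G_t$ determines a Markov chain $z_0,\dots,z_{N-1}$. The chain can be run from its initial law (the *root*) or from any node already visited. A run from $(t,z)$ produces a *return* in $[-M,M]$, whose mean we denote by $Y_t^q(z)$.

**Lemma 4.1.** *Suppose that for every such $q$ and every node,*

$$
|Y_t(z)-Y_t^q(z)|\le\Lambda\ \mathbb E^q\Big[\sum_{j>t}\beta^{j-t}(Y_j^q-q_j)^2(z_j)\ \Big|\ z_t=z\Big]. \tag{5}
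$$

*Let $\varepsilon\le\min\{1,(26\Lambda H)^{-1}\}$, and suppose that for every $t$ some $f_t^*\in\operatorname{conv}\mathcal G_t$ satisfies $\|Y_t-f_t^*\|_\infty\le\varepsilon$. Then there is an algorithm that simulates at most $\mathcal N$ steps and, with probability at least $1-\delta$, returns $q$ such that*

$$
\mathbb E^q\sum_{t}\beta^t(Y_t^q-q_t)^2(z_t)\le26H\varepsilon^2 .
$$

**Proof.** Put

$$
K=\Big\lfloor\frac{2NM^2\log n}{\varepsilon^2}\Big\rfloor+1,\qquad n_1=\Big\lceil\frac{4M^2}{\varepsilon^2}\log\frac{2K(N+1)}\delta\Big\rceil,
$$

$$
R=K(N+1)Nn_1,\qquad n_2=\Big\lceil\frac{2M^2}{\varepsilon^2}\log\frac{4R}\delta\Big\rceil .
$$

The algorithm keeps a probability vector $w_t$ on each $\mathcal G_t$, initially uniform. It performs at most $K$ rounds of the following form.

1. Set $q_t=\sum_{\varphi\in\mathcal G_t}w_t(\varphi)\varphi$ for every $t$, and let the *position* be the root.
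2. Generate a *batch* of $n_1$ runs from the position. For each node $(j,z')$ that they reach after the position, compute the average $\hat Y$ of the returns of $n_2$ fresh runs from $(j,z')$. *Flag* the node if $|\hat Y-q_j(z')|>4\varepsilon$.
3. If some node of the batch is flagged, make it the position, record the sign $\sigma$ of its difference $\hat Y-q_j(z')$, and go to step 2.
4. Otherwise, if the position is the root, return $q$. If it is a node $(t,z)$, multiply each $w_t(\varphi)$ by $\exp(\sigma\varepsilon\varphi(z)/M^2)$, normalize $w_t$, and end the round.

The stage of the position increases at each move, so a round has at most $N+1$ batches. Hence at most $R$ averages are computed, at most $R(n_2+1)$ runs are made, and at most $\mathcal N$ steps are simulated.

Call a node $(j,z')$ *bad* if $|Y_j^q(z')-q_j(z')|>5\varepsilon$ for the current $q$, and let $p_0=\varepsilon^2/(4M^2)$. We exclude two kinds of failure.

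- An average differs from its mean by more than $\varepsilon$. By Hoeffding's inequality, this has conditional probability at most $\delta/(2R)$ for each average.
- A batch meets no bad node, although a run from its position meets one with probability larger than $p_0$. This has conditional probability at most $(1-p_0)^{n_1}\le\delta/(2K(N+1))$ for each batch.

With probability at least $1-\delta$ no failure occurs, and we assume this from now on.

Every bad node in a batch is then flagged. So, when step 4 is reached, a run from the position meets a later bad node with probability at most $p_0$. The expected discounted sum of $(Y_j^q-q_j)^2$ along such a run is therefore at most

$$
H(25\varepsilon^2+4M^2p_0)=26H\varepsilon^2 .
$$

At the root, this is the assertion. At a node $(t,z)$, (5) gives $|Y_t(z)-Y_t^q(z)|\le26\Lambda H\varepsilon^2\le\varepsilon$. Thus the average that caused this node to be flagged is within $3\varepsilon$ of $f_t^*(z)$, and

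$$
\sigma\,\big(f_t^*(z)-q_t(z)\big)\ge\varepsilon. \tag{6}
$$

It remains to count the updates. Let $w_t^*$ be a probability vector representing $f_t^*$. The relative entropy $\sum_\varphi w_t^*(\varphi)\log(w_t^*(\varphi)/w_t(\varphi))$ is nonnegative and is initially at most $\log n$. By Hoeffding's lemma and (6), an update at stage $t$ decreases it by

$$
\frac{\sigma\varepsilon f_t^*(z)}{M^2}-\log\sum_\varphi w_t(\varphi)\exp\frac{\sigma\varepsilon\varphi(z)}{M^2}\ \ge\ \frac{\sigma\varepsilon(f_t^*(z)-q_t(z))}{M^2}-\frac{\varepsilon^2}{2M^2}\ \ge\ \frac{\varepsilon^2}{2M^2}.
$$

So there are fewer than $K$ updates in all, and some round ends at the root. ■

### 4.2. General concave problems

The algorithm knows the sets $D_t$ and the dictionaries. It has access to the rest of the problem only through a *simulator*. One call returns either a sample from $\nu$ or, for a given $(t,z)$, the reward $h_t(z)$ and a fresh sample of $F_t(z,\xi_t)$. Calls are needed only at states that the simulator has already produced. Sampling from a Boltzmann density and computing its entropy cost require no calls.

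**Theorem 4.2.** *Let Assumption 3.1 hold and $b\le1$. For every $t$, let $\mathcal G_t$ consist of at most $n$ admissible functions. Suppose that*

$$
0<\varepsilon\le\frac{\tau^2}{2500\,GH}
$$

*and that each $Q_t^*$ is within $\varepsilon$, in the supremum norm, of an element of $\operatorname{conv}\mathcal G_t$. Then there is an algorithm that makes at most $\mathcal N$ simulator calls and, with probability at least $1-\delta$, returns $q$ such that*

$$
\int(V_0^*-V_0^q)\,d\nu\le\frac{2500\,GH}{\tau^2}\,\varepsilon^2\le\varepsilon .
$$

*The loss of the corresponding Boltzmann policy in Problem $\Sigma_N$ is then at most $\varepsilon+Hb$.*

**Proof.** In Lemma 4.1 take $Z_t=D_t$, $Y_t=Q_t^*$, and the chain generated by the Boltzmann policy. The return of a run from $(t,z)$ is

$$
h_t(z)+\sum_{j>t}\beta^{j-t}\big(h_j(z_j)-\kappa_j(x_j)\big).
$$

It lies in $[-H,H]$ by Lemma 3.2, and its mean is $Q_t^q(z)$. Since $Q_t^*-Q_t^q=\beta P_t(V_{t+1}^*-V_{t+1}^q)$, Theorem 3.3 gives (5) with $\Lambda=96G/\tau^2$. As $26\cdot96<2500$, Lemma 4.1 applies. We conclude by Theorem 3.3 with $t=0$ and Lemma 3.2. ■

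We now turn to the infinite horizon. Given an accuracy $\eta\in(0,1)$, let $\eta'=\eta(1-\beta)/3$ and

$$
N=\Big\lceil\frac{\log(1/\eta')}{1-\beta}\Big\rceil,\qquad L=\log\frac{4mG}{\rho\eta'},\qquad \tau=\frac{\eta'}{4mL},\qquad \varepsilon_0=\frac{\tau^2(1-\beta)}{5000\,G}.
$$

**Corollary 4.3.** *Let Problem $\Sigma_\infty$ satisfy Assumption 3.1, and let $M\ge1/(1-\beta)$. Let $\{\varphi_\vartheta:\vartheta\in[0,1]^k\}$ be admissible functions such that $\|\varphi_\vartheta-\varphi_{\vartheta'}\|_\infty\le\Gamma\|\vartheta-\vartheta'\|_\infty$, with $\Gamma\ge2$. Suppose that each function $Q_t^*$ of the $N$-stage truncation is within $\varepsilon_0$ of a convex combination of the $\varphi_\vartheta$. Then, with probability at least $1-\delta$, a policy with loss at most $\eta$ is found with a number of simulator calls polynomial in*

$$
k,\quad m,\quad G,\quad \frac1{1-\beta},\quad \frac1\eta,\quad \log\frac{\Gamma}{\rho\delta}.
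$$

**Proof.** One has $b=\tau(1+mL+m\log L)\le3mL\tau\le\eta'$. A grid of $\lceil2+\Gamma/\varepsilon_0\rceil^k$ parameters gives a dictionary that satisfies the hypothesis of Theorem 4.2 with $\varepsilon=2\varepsilon_0$. After stage $N-1$, use any feasible policy. The loss is at most $\varepsilon+Hb+\beta^N/(1-\beta)$, and each of these terms is at most $\eta/3$. ■

The state dimension enters only through the approximating family. For one-hidden-layer networks with bounded inner weights and $\ell_1$-bounded outer weights, of the kind used in [2], $\vartheta$ describes a single unit and its coefficient. Then $k=d+m+2$, whatever the number of units. Deep networks and radial basis functions with bounded parameters are covered in the same way.

### 4.3. Strongly concave problems without regularization

When the disturbance has a smooth density, it can play the role of the entropy term.

**Assumption 4.4.** *The data are stationary, and:*

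(i) *$D=X\times U$, with $X,U\subset\mathbb R^d$ compact and convex, and $F(x,u,\xi)=u+\xi$;*

(ii) *$h:D\to[0,1]$ is of class $\mathcal C^1$ on a neighborhood of $D$, and $h(x,u)+\frac\alpha2\|u\|^2$ is concave on $D$ for some $\alpha>0$;*

(iii) *$\xi$ has a density $p\in\mathcal C^1(\mathbb R^d)$, $U+\operatorname{supp}p\subseteq X$, and $\int_{\{p>0\}}\langle\nabla p,\zeta\rangle^2/p\le I$ for every unit vector $\zeta$.*

For instance, independent components with density $r^{-1}\cos^2(\pi\xi/(2r))$ on $[-r,r]$ give $I=\pi^2/r^2$ in every dimension.

Here we take $h$ and $p$ as known, and write $Pv(u)=\int_X v(y)p(y-u)\,dy$. For bounded Borel $v$, this is a $\mathcal C^1$ function of $u$. Given $v_0,\dots,v_{N-1}$ and $v_N=0$, a *greedy policy* is a Borel selection

$$
g_t(x)\in\operatorname*{argmax}_{u\in U}\,[h(x,u)+\beta Pv_{t+1}(u)].
$$

**Theorem 4.5.** *Let Assumption 4.4 hold, and let each $\mathcal G_t$ consist of at most $n$ Borel functions from $X$ to $[-M,M]$. Suppose that each $J_t^o$ is within $\varepsilon\le\min\{1,\alpha/(52IH)\}$ of an element of $\operatorname{conv}\mathcal G_t$. Then there is an algorithm that performs at most $\mathcal N$ one-stage maximizations and, with probability at least $1-\delta$, returns a greedy policy with loss at most $52IH\varepsilon^2/\alpha\le\varepsilon$.*

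**Proof.** In Lemma 4.1 take $Z_t=X$, $Y_t=J_t^o$, and the chain of states under the greedy policy of $v$. The return is the discounted reward, whose mean we denote by $J_t^g$. It suffices to prove (5) with $\Lambda=2I/\alpha$, because (5) at $t=0$ also bounds the final loss.

Let $\hat v_t(x)=h(x,g_t(x))+\beta Pv_{t+1}(g_t(x))$ and $\hat v_N=0$, and put $r_t=\hat v_t-v_t$. The function $\hat v_t$ is Lipschitz continuous, and $\hat v_t-h(\cdot,g_t(x))$ attains its minimum at $x$. Hence $\nabla\hat v_t(x)=\nabla_1h(x,g_t(x))$ almost everywhere. Integration by parts gives

$$
\mathbb E\,\nabla_1h\big(u+\xi,g_t(u+\xi)\big)=\nabla P\hat v_t(u),\qquad u\in U. \tag{7}
$$

Start the greedy trajectory $(x_j,u_j)$ and an optimal one $(x_j',u_j')$ from the same state $x$ at stage $t$, with the same disturbances. Then $\Delta_j=u_j'-u_j=x_{j+1}'-x_{j+1}$ is determined before $\xi_j$ is drawn. With $\Delta_{t-1}=0$, item (ii) gives

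$$
J_t^o(x)-J_t^g(x)\le\mathbb E\sum_{j\ge t}\beta^{j-t}\Big[\langle\nabla_1h(x_j,u_j),\Delta_{j-1}\rangle+\langle\nabla_2h(x_j,u_j),\Delta_j\rangle-\frac\alpha2\|\Delta_j\|^2\Big].
$$

As $U$ is convex, the greedy control satisfies $\langle\nabla_2h(x_j,u_j)+\beta\nabla Pv_{j+1}(u_j),\Delta_j\rangle\le0$. Shifting the index in the first term and using (7), we bound the right-hand side by

$$
\mathbb E\sum_{j\ge t}\beta^{j-t}\Big[\beta\langle\nabla Pr_{j+1}(u_j),\Delta_j\rangle-\frac\alpha2\|\Delta_j\|^2\Big]\le\frac{\beta^2}{2\alpha}\,\mathbb E\sum_{j\ge t}\beta^{j-t}\|\nabla Pr_{j+1}(u_j)\|^2 .
$$

By item (iii) and the Cauchy–Schwarz inequality, $\|\nabla Pr\|^2\le I\,P(r^2)$ on $U$. Hence

$$
0\le J_t^o(x)-J_t^g(x)\le\frac I{2\alpha}\,\mathbb E\sum_{j>t}\beta^{j-t}r_j(x_j)^2 .
$$

Finally, let $a_j=J_j^g-v_j$, with $a_N=0$. Then $r_j(x_j)=a_j(x_j)-\beta\,\mathbb E[a_{j+1}(x_{j+1})\mid x_j]$, so $\mathbb E\,r_j^2\le2\,\mathbb E\,a_j^2+2\beta\,\mathbb E\,a_{j+1}^2$. Summing over $j>t$ proves (5) with $\Lambda=2I/\alpha$. ■

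The approximation hypothesis here is the one that leads to the factor $(2\beta)^N$ in [8]: only the functions $J_t^o$ are required to be approximable.

## 5. POLICY ITERATION WITH LEAST-SQUARES FITS

Theorem 3.3 also applies to a standard method that needs no restarts and involves no supremum norm. For sequences $f=(f_t)$ and $f'=(f'_t)$, let

$$
\langle f,f'\rangle_q=\mathbb E^q\sum_t\beta^tf_t(z_t)f_t'(z_t),
$$

where $x_0$ has law $\nu$, and let $\|\cdot\|_q$ be the associated norm. The quantity $\|f-Q^q\|_q^2$ is the excess risk of $f$ in the least-squares regression of the observed returns on the pairs visited by the policy.

**Theorem 5.1.** *Let Assumption 3.1 hold and $b\le1$. Let $q^0$ and $f^0,\dots,f^{K-1}$ be admissible sequences, and set*

$$
q^{k+1}=(1-\theta)q^k+\theta f^k,\qquad\theta=\frac{\tau}{MN\sqrt K},\qquad\varepsilon_k=\|f^k-Q^{q^k}\|_{q^k}.
$$

*Then the average loss of the Boltzmann policies of $q^0,\dots,q^{K-1}$ is at most*

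$$
Hb+c\,\frac{GM^2N^2}{\tau^4}\Big(\frac1K\sum_{k=0}^{K-1}\varepsilon_k^2+\frac{M^2N}{\sqrt K}\Big).
$$

**Proof.** Let $\Omega=MN/\tau\ge1$ and $\mathcal V(q)=\int V_0^q\,d\nu$, and define

$$
\Phi(q)=\|Q^q-q\|_q^2-36\,\tau\Omega^2\,\mathcal V(q).
$$

For admissible $q$, one has $|Q_t^q|\le M$, $|\mathcal V|\le M$, and $|a_t|\le2M$. Hence $|\Phi|\le c\,\tau M\Omega^2$.

Fix $k$ and let $\Delta=f^k-q^k$. Dots denote derivatives with respect to $s$ along the admissible segment $q^k+s\Delta$, $0\le s\le1$. All integrands are bounded, so we may differentiate under the integrals.

The logarithmic derivative of the Boltzmann density is $\zeta_t=(\Delta_t-\pi_t\Delta_t)/\tau$. The variables $\zeta_t(z_t)$ are martingale differences. For a functional $Y$ of the trajectory,

$$
\frac{d}{ds}\,\mathbb E\,Y=\mathbb E\Big[\dot Y+Y\sum_j\zeta_j\Big], \tag{8}
$$

where the sum runs over the stages at which a control is drawn. Differentiating (2) gives $\dot V_t=\pi_t(\dot Q_t+\zeta_ta_t)$ and $\dot Q_t=\beta P_t\dot V_{t+1}$. Therefore

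$$
\dot{\mathcal V}=\langle\zeta,a\rangle,\qquad\dot Q_t(z)=\mathbb E\Big[\sum_{j>t}\beta^{j-t}\zeta_ja_j\ \Big|\ z_t=z\Big],\qquad\dot a=\dot Q-\Delta. \tag{9}
$$

At $s=0$ we have $\Delta=a+e$, where $e=f^k-Q^{q^k}$ has norm $\varepsilon_k$. Since $\langle\zeta,\Delta\rangle=\tau\|\zeta\|^2$,

$$
\dot{\mathcal V}=\tau\|\zeta\|^2-\langle\zeta,e\rangle\ge\frac\tau2\|\zeta\|^2-\frac{\varepsilon_k^2}{2\tau}. \tag{10}
$$

By (8),

$$
\frac d{ds}\|a\|^2=-2\langle a,\Delta\rangle+2\langle a,\dot Q\rangle+\mathbb E\sum_t\beta^ta_t^2\sum_{j\le t}\zeta_j .
$$

The first term is at most $-\|a\|^2+\varepsilon_k^2$. By (9) and $|a_t|\le2M$, the second is at most $4MN\|a\|\|\zeta\|$. By the Cauchy–Schwarz inequality and the orthogonality of the $\zeta_j$, the third is at most $2M\sqrt N\|a\|\|\zeta\|$. Thus

$$
\frac d{ds}\|a\|^2\le-\frac12\|a\|^2+\varepsilon_k^2+18M^2N^2\|\zeta\|^2 .
$$

Together with (10), this gives $\dot\Phi\le-\frac12\|a\|^2+19\,\Omega^2\varepsilon_k^2$ at $s=0$.

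Along the whole segment, $\sum_j|\zeta_j|\le4\Omega$. Moreover $\sum_j|\dot\zeta_j|\le4\Omega^2$, because $-\tau^2\dot\zeta_j$ is the conditional variance of $\Delta_j$. So (9) gives $|\dot a_t|\le10M\Omega$, and (8) applied to (9) gives $|\ddot a_t|,|\ddot{\mathcal V}|\le80M\Omega^2$. Applying (8) twice to $Y=\sum_t\beta^ta_t^2$ bounds the second derivative of $\|a\|^2$ by $cNM^2\Omega^2$. Hence $|\ddot\Phi|\le c\,\tau M\Omega^4$, and Taylor's formula yields

$$
\Phi(q^{k+1})-\Phi(q^k)\le-\frac\theta2\|Q^{q^k}-q^k\|_{q^k}^2+19\,\theta\,\Omega^2\varepsilon_k^2+c\,\theta^2\tau M\Omega^4 .
$$

Sum over $k$, and use $\theta=1/(\Omega\sqrt K)$ and $\tau M\Omega=M^2N$:

$$
\frac1K\sum_k\|Q^{q^k}-q^k\|_{q^k}^2\le c\,\Omega^2\Big(\frac1K\sum_k\varepsilon_k^2+\frac{M^2N}{\sqrt K}\Big).
$$

Theorem 3.3 and Lemma 3.2 complete the proof. ■

Theorems 4.2 and 5.1 are complementary. The former needs uniform approximability of the optimal functions only. The latter needs approximability of the values of all the policies generated, but only in mean square along their own trajectories.

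## 6. WHAT DOES CONCAVITY CONTRIBUTE?

### 6.1. Necessity of the hypotheses

**Proposition 6.1.**

(i) *For every $G\ge2$ and every $\tau$ below an absolute constant, the factor $96G/\tau^2$ in Theorem 3.3 cannot be replaced by one smaller than $G/(96\tau^2)$.*

(ii) *Under Assumption 3.1, the policy that maximizes an admissible $q$ may have loss $1/2$ and zero evaluation error along its trajectory.*

(iii) *If concavity of the rewards is dropped, there are $2^N$ problems with $m=1$, $M=N$, and $G=2N$ whose functions $Q_t^*$ belong to known admissible dictionaries with $\log n\le N$, and which have the following property. Any algorithm making at most $k$ calls attains, on one of these problems, a loss below $1/2$ with probability at most $(k+1)2^{-N}$.*

**Proof.** (i) Take $N=1$, a single state, $u\in[-1,1]$, $\lambda([-1,1])=1$, and $M=G$. Let

$$
h(u)=\frac{1+u}2,\qquad q(u)=h(u)-\gamma\max\{u,0\},\qquad\gamma=G-1 .
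$$

Then $q$ is concave and admissible. The weight $\exp((q-\frac12)/\tau)$ has Lebesgue integral at least $\tau$ for $\tau\le\frac12$, and it is at most $\exp(-\gamma u/(2\tau))$ for $u\ge0$. Hence $\pi a^2\le16\tau^2/\gamma\le32\tau^2/G$ and $V_0^q\le\pi h\le\frac12+2\tau$. As $V_0^*\to1$ for $\tau\to0$, one has $V_0^*-V_0^q\ge\frac13$ for small $\tau$.

(ii) In the same example, $q$ is maximal at $u=0$, where $q=h=\frac12$, whereas $\max h=1$.

(iii) We adapt the hidden-leaf construction of [12]. Let $\beta=1$, $u_t\in[-1,1]$, and $\lambda([-1,1])=1$. Let the state record the past controls. For $\sigma\in\{-1,1\}^N$, let all rewards vanish except the last, which is the convex function

$$
h^\sigma=\max\Big\{0,\ \sum_{j=0}^{N-1}\sigma_ju_j-N+1\Big\}.
$$

The optimal value is $1$. Each $Q_t^*$ has values in $[0,1]$ and is $1$-Lipschitz in the $\ell_1$-norm, so it is admissible. Let $\mathcal G_t$ collect these functions for all $\sigma$.

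The sets $\{h^\sigma>0\}$ are pairwise disjoint. Fix the random choices of the algorithm, and run it with zero rewards. At most $k$ values of $\sigma$ would change one of the answers. For all other values the algorithm returns the same policy. Since $\sum_\sigma h^\sigma\le1$, this policy earns more than $1/2$ for at most one $\sigma$. Averaging over $\sigma$ and over the random choices proves the claim. ■

### 6.2. Comparison with known results

- The classical $\mathcal L_p$ bounds for approximate value and policy iteration [1, 11, 17] contain concentrability coefficients or transfer errors, which compare the sampling law with the laws of other policies. These are not polynomially bounded under Assumption 3.1. Theorems 3.3 and 5.1 contain no such quantity.
- The iteration in Section 5 is the entropy-regularized natural policy gradient method, analyzed in [6] with evaluation errors in the supremum norm. Global optimality of policy gradient methods for structured policy classes is studied in [4].
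- Exponential lower bounds hold for general problems with linearly representable optimal action values [21] and for general Lipschitz problems [3].
- The results closest to Theorem 4.2 are [16] and [7]. The former allows general families, with a cost polynomial in a coverability coefficient. The latter treats regularized optimal values that lie in a linear space, with a cost polynomial in its dimension. Theorem 4.2 needs no coverability and depends on the logarithm of the size of the dictionary. By Proposition 6.1 (iii), this is impossible without concavity.
- The ideas of correcting later stages before earlier ones, and of exploiting the second-order loss of a regularized policy, appear in [16] and [7], respectively. The counting of updates in Lemma 4.1 is the classical multiplicative-weights argument [15]. The new ingredient is Theorem 3.3, which makes the return of a locally accurate policy a reliable estimate of the global optimum.
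- For multistage stochastic convex programs, the standard bounds for sampling methods are exponential in the horizon, and those for cutting-plane methods are exponential in the state dimension [13, 14, 22]. Those bounds do not assume approximability. Theorem 4.2 shows that this assumption removes both exponentials from the number of simulator calls.
- Single-stage relatives of Theorem 3.3 are the exploratory distributions for convex functions of [5] and the variance bounds on their lower deviations in [18]. The estimate in the proof of Theorem 4.5 is in the spirit of the Euler-residual bounds of [19].

## 7. EXTENSIONS

The data and the approximators may also depend on an observed exogenous Markov chain with countably many values, such as the whole history of a discrete disturbance. No concavity in this variable is needed. It suffices that Assumption 3.1 and condition (1) hold for each of its values, with the same constants. Indeed, convex combinations are formed only in Lemma 3.2 and in Claim 1, and there they involve points with the same exogenous value. So Theorems 3.3, 4.2, and 5.1 hold with the same proofs.

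We have not optimized the exponents in $\mathcal N$. We also do not know whether Corollary 4.3 remains true when only the stationary infinite-horizon value function is approximable. Theorem 3.3 is available in that case, but the search in Lemma 4.1 relies on the existence of a last stage.

## APPENDIX

**Lemma A.1.** *Let $\psi(\omega)=\exp(2\omega)-1$ for $0\le\omega\le\frac34$, and continue $\psi$ by its tangent line for $\omega>\frac34$. Then $\psi$ is convex and increasing, $\psi(0)=0$, and $\psi(\omega)\ge2\omega$. For bounded random variables $\gamma\ge0$ and $y$, the number*

$$
\omega=\max\Big\{0,\ \log\mathbb E\exp\big(\min\{\gamma+y,\tfrac12\}\big)-\mathbb E\,y\Big\}
$$

*satisfies $\psi(\omega)\le\mathbb E\,\psi(\gamma)+14\,\mathbb E\,y^2$.*

**Proof.** The listed properties of $\psi$ are immediate, and its Lipschitz constant is $2\exp(3/2)<9$. Let $\bar\gamma=\min\{\gamma,\frac34\}$, and let $\bar y$ be the projection of $y$ on $[-\frac14,\frac12]$. Then

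$$
\min\{\gamma+y,\tfrac12\}\le\bar\gamma+\bar y .
$$

Indeed, if $y\ge\frac12$ or $\gamma\ge\frac34$, the right-hand side is at least $\frac12$. Otherwise $\bar\gamma=\gamma$ and $\bar y\ge y$.

We also have

$$
\tfrac12\big(\exp(2\bar y)-1\big)-y\le\tfrac32y^2. \tag{11}
$$

For $y\in[-\frac14,\frac12]$, this follows from $\exp(r)\le1+r+\frac34r^2$, which holds for $r\le1$. For $y>\frac12$, the left-hand side of (11) decreases and the right-hand side increases. For $y<-\frac14$, the left-hand side is at most $|y|-\frac16\le\frac32y^2$.

Let $\omega_0=\frac12\log\mathbb E\exp(2\bar\gamma)\in[0,\frac34]$. The Cauchy–Schwarz inequality, the bound $\log r\le r-1$, and (11) give $\omega\le\omega_0+\frac32\,\mathbb E\,y^2$. Since $\psi(\omega_0)=\mathbb E\,\psi(\bar\gamma)\le\mathbb E\,\psi(\gamma)$ and $9\cdot\frac32<14$, the statement follows. ■
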